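# Confounded Dice: When Can a Random Decision Reduce Risk without Independence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random decision can be less risky than every deterministic one if the probability distribution is ambiguous, or if the risk measure fails to be mixture-quasiconcave. Both effects presume a die that is independent of the uncertain factors. We ask what survives if the die's distribution is known but its dependence on these factors is not. For monotone law invariant risk measures and convex ambiguity sets, the two causes must then be present together. Our main result identifies the ambiguity that is needed. A convex ambiguity set renders every such die with finitely many faces worthless for every law invariant coherent risk measure if and only if its worst-case expectation is comonotone additive. This holds for contamination and total variation neighborhoods, but it can fail for moment, Kullback-Leibler and type-1 Wasserstein sets. The proof extends the ranking-matching lemma of voting theory to polymatroids. In the absence of ambiguity, we determine which mean (semi-)deviation and mean (semi-)moment measures still benefit. We also find the exact amount of dependence that removes all benefit for monetary risk measures that respect almost stochastic dominance.

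**Keywords:** randomized decisions; risk measures; distributionally robust optimization; dependence uncertainty; submodularity

## 1 Introduction

Would you follow a coin that might know something about the future? Would it reassure you to learn that the coin shows heads exactly half of the time? Delage, Kuhn and Wiesemann (2019), henceforth DKW, show that a decision maker can lower her risk by delegating a choice to a randomization device that is independent of all uncertain factors. Among their historical examples are farmers who chose their fields by watching birds. The frequencies of such a device can be learned from its own record. Its independence cannot, since birds and harvests may respond to the same weather. A decision maker who guards against the worst distribution may therefore also wish to guard against the worst dependence.

We call a die *confounded* if the probabilities of its faces are known but its dependence on the uncertain factors is arbitrary, and we investigate when such a die can reduce risk. Two examples illustrate the question. Both evaluate a loss $L$ by the convex monetary risk measure
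$$\rho(L)=\max\Big\{\mathbb E[L],\ \tfrac12\big(\mathbb E[L]+T_{1/2}(L)\big)-1\Big\},$$
where $T_\gamma(L)$ is the conditional value-at-risk that averages the worst $\gamma$-fraction of the outcomes.

**Example 1 (Two Projects).** *A safe project loses $1$, and a risky project loses $4$ or $-4$ with equal probability. Both have risk $1$. Choosing between them with an independent fair coin gives $\mathbb E[L]=1/2$ and $T_{1/2}(L)=5/2$, and hence risk $1/2$.*

*Now let a confounded coin select the risky project with probability $\theta$. If $\theta\le 1/2$, it may do so only when that project fails, and the result is never better than the safe project. If $\theta\geq 1/2$, it may do so whenever that project fails, and the result is never better than the risky project. Thus no bias of the coin helps.*

One might conclude that confounded dice are always worthless under monotone risk measures. This is false.

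**Example 2 (A Balanced Urn).** *An urn holds red, blue and green balls in proportions $(p,1-2p,p)$, where $p\in[0,1/2]$ is unknown. Depending on the color drawn, bet 1 loses $(4,1,-8)$ and bet 2 loses $(4,0,-4)$. Both have worst-case risk $1$, attained at $p=0$ and $p=1/2$, respectively. Let a confounded coin select bet 1 with probability $2/3$. Under any joint distribution $\mathbb Q$ of ball and coin,*
$$\mathbb E[L]=\mathbb Q(\text{blue, bet 1})-4\,\mathbb Q(\text{green, bet 1})\le\min\big\{\tfrac23,\ 1-2p-4[p-\tfrac13]_+\big\}$$
*and $T_{1/2}(L)\le 1+6p$. The second term in $\rho$ is thus at most $2p-2[p-\frac13]_+\le\frac23$. The coin lowers the risk to at most $2/3$, however it depends on the ball.*

What distinguishes this urn is that no single composition maximizes the probabilities of the nested events "red" and "red or blue" simultaneously. We will see that, among convex ambiguity sets, conflicts of this kind are exactly what allows a confounded die to help under some coherent risk measure.

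All risk measures in this paper are law invariant, and dice have finitely many faces unless stated otherwise. Our contributions are as follows.

1. Without ambiguity, no monetary risk measure benefits from a confounded die, even one with a continuum of faces. For finitely many faces, we observe that this follows from the ranking-matching lemma of Gkatzelis et al. (2020).

2. Without ambiguity, a member of the four families that DKW use to illustrate the benefits of randomization can gain from a confounded die if and only if it is neither monotone nor mixture-quasiconcave.

3. A convex ambiguity set lets some coherent risk measure benefit from a confounded die if and only if its worst-case expectation is not comonotone additive. This is our main result.

4. A convex monetary risk measure that is sensitive to large gains benefits under some convex ambiguity set if and only if it is not mixture-quasiconcave.

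5. Consider the monetary risk measures that respect almost stochastic dominance with gain-loss ratio $\beta$. Without ambiguity, none of them benefits once the uncertain factors can inflate the probability of a face by the factor $\beta^2$. No smaller factor suffices for this class.

Section 2 reviews related work. Sections 3 and 4 treat problems without ambiguity, and Section 5 treats problems with ambiguity. Section 6 considers bounded dependence, and Section 7 concludes. Two longer proofs are in the appendix.

## 2 A Survey of Related Literature

DKW show that, without ambiguity, an independent die is useless in all problems exactly when the risk measure is mixture-quasiconcave. They also show that under sufficiently rich ambiguity, every worst-case monetary risk measure with a mild continuity property can benefit. Delage and Saif (2022) bound and compute this benefit in mixed-integer problems, and Acciaio and Svindland (2013) study the concavity of risk measures under mixtures. These papers model randomization as a mixture of distributions, which corresponds to an independent die.

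Decision theorists have debated since Raiffa (1961) whether a coin hedges ambiguity. Klibanoff (2001) examines the meaning of independence in this context. Saito (2015) and Ke and Zhang (2020) model agents who suspect that nature selects a prior after the coin has landed, and Theorem 4(i) below is a version of this idea. In our model the uncertain factors must keep an admissible marginal distribution, and dependence matters even if there is only one prior. Epstein and Halevy (2019) document aversion to ambiguous correlation experimentally.

Our closest mathematical predecessor is the ranking-matching lemma of Gkatzelis et al. (2020), which resolved the metric distortion conjecture in voting theory. Kizilkaya and Kempe (2022, 2023) reprove it by letting voters veto candidates until one remains, and they connect it to the veto core of Moulin (1981). Chooi et al. (2026) study this core with infinitely many alternatives. We borrow the idea of selecting the last surviving candidate and combine it with the greedy algorithm for polymatroids (Edmonds 1970). This replaces the fixed voter weights by an ambiguity set. We are not aware of an earlier statement of this extension or of its converse.

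The ambiguity sets that emerge are, up to closure, the cores of submodular capacities. They are known from cooperative games (Shapley 1971), Choquet integration (Schmeidler 1986) and robust statistics, where Huber and Strassen (1973) tie them to the existence of least favorable pairs. The bounded dependence in Section 6 resembles the sensitivity models of causal inference (Tan 2006), and the dominance relation used there goes back to Leshno and Levy (2002).

## 3 Confounded Dice under Stochastic Uncertainty

We work with losses, which are the negatives of the revenues in DKW. A *loss* is a bounded measurable function on a measurable space $(\Omega,\mathcal F)$. A *risk measure* is a real functional $\varrho$ on the distributions with bounded support, and $\rho^{\mathbb P}(L)$ denotes its value at the distribution of $L$ under $\mathbb P$.

The risk measure is *monotone* if it respects first-order stochastic dominance. It is *monetary* if, in addition, $\rho^{\mathbb P}(L+t)=\rho^{\mathbb P}(L)+t$ for all $t\in\mathbb R$. It is *coherent* if it is monetary as well as convex and positively homogeneous in $L$. It is *mixture-quasiconcave* if
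$$\varrho(\theta F+(1-\theta)G)\ge\min\{\varrho(F),\varrho(G)\}\qquad\text{for all }F,\ G\text{ and }\theta\in[0,1].$$
Monetary risk measures are 1-Lipschitz in the supremum norm. The measures $T_\gamma(L)=\inf_t\{t+\mathbb E[L-t]_+/\gamma\}$, $\gamma\in(0,1]$, are coherent and comonotone additive, and $T_1$ is the mean.

**Definition 1 (Confounded Die).** *A die is a probability vector $\theta$ with positive entries on the faces $[K]=\{1,\dots,K\}$. We denote by $\Pi(\mathbb P,\theta)$ the set of all probability measures on $\Omega\times[K]$ with marginals $\mathbb P$ and $\theta$. Given pure losses $L_1,\dots,L_K$, the randomized loss is $L(\omega,k)=L_k(\omega)$.*

An *ambiguity set* $\mathcal P$ is a nonempty set of probability measures on $(\Omega,\mathcal F)$. Following Theorem 12 of DKW, we evaluate a loss by its worst-case risk.

**Definition 2 (Strong Receptiveness).** *A confounded die helps if*
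$$\sup_{\mathbb P\in\mathcal P}\ \sup_{\mathbb Q\in\Pi(\mathbb P,\theta)}\rho^{\mathbb Q}(L)\ <\ \min_{k\in[K]}\ \sup_{\mathbb P\in\mathcal P}\rho^{\mathbb P}(L_k).\tag{1}$$
*The risk measure is strongly receptive under $\mathcal P$ if (1) holds for some die and some pure losses.*

Since $\mathbb P\times\theta\in\Pi(\mathbb P,\theta)$, a die that helps when confounded also helps when independent.

**Remark 1 (Reduction to Matrices).** *Let $\Omega_1,\dots,\Omega_n$ be a measurable partition of $\Omega$. Any nonnegative matrix $x$ with row sums $\mathbb P(\Omega_i)$ and column sums $\theta_k$ defines an element of $\Pi(\mathbb P,\theta)$: on $\Omega_i$, show face $k$ with conditional probability $x_{ik}/\mathbb P(\Omega_i)$. If $\varrho$ is monetary, a strict inequality such as (1) survives a fine enough rounding of the losses. To rule it out, we may thus assume that all $L_k$ are constant on the cells of a finite partition.*

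In this section and the next, $\mathcal P=\{\mathbb P\}$. We first recall a result from voting theory.

**Lemma 1 (Gkatzelis et al. 2020, Lemma 2).** *Let finitely many voters rank finitely many candidates, and let $p$ and $\theta$ be probability vectors on the voters and the candidates. Then there are a candidate $k$ and a nonnegative matrix $x$ with row sums $p$ and column sums $\theta$ such that $x_{ij}>0$ only if voter $i$ weakly prefers $k$ to $j$.*

**Proposition 1.** *No monotone risk measure is strongly receptive under $\{\mathbb P\}$.*

*Proof.* Partition $\Omega$ according to the ordering of $L_1(\omega),\dots,L_K(\omega)$, breaking ties by index. Regard the cells as voters who prefer smaller losses, and the faces as candidates. Lemma 1 and Remark 1 give a face $k$ and some $\mathbb Q\in\Pi(\mathbb P,\theta)$ with $L\ge L_k$ almost surely. Hence $\rho^{\mathbb Q}(L)\ge\rho^{\mathbb P}(L_k)$. $\square$

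The device of DKW samples from the uniform distribution $\mathbb U$ on $[0,1]$. The conclusion extends to this device, and no continuity under weak convergence is needed.

**Theorem 1.** *If $\varrho$ is monetary and $L:\Omega\times[0,1]\to\mathbb R$ is bounded and jointly measurable, then*
$$\sup_{\mathbb Q}\rho^{\mathbb Q}(L)\ \ge\ \inf_{u\in[0,1]}\rho^{\mathbb P}(L(\cdot,u)),$$
*where $\mathbb Q$ ranges over the probability measures with marginals $\mathbb P$ and $\mathbb U$.*

*Proof.* By rounding, we may assume that $L$ takes finitely many values $v_1>\dots>v_r$. Let $\mu=\mathbb P\times\mathbb U$. Call a measurable function $z\ge0$ a *plan* if its slacks
$$a_z(\omega)=1-\int z(\omega,u)\,\mathrm du,\qquad b_z(u)=1-\int z(\omega,u)\,\mathbb P(\mathrm d\omega)$$
are nonnegative. Given a plan $z$ and an event $G$, repeat the update $z\leftarrow z+\mathbf 1_G\,a_zb_z$. As the slacks lie in $[0,1]$, each iterate is a plan. The iterates increase to a plan $z'$, and the integrals of the increments are summable. Hence $a_{z'}b_{z'}=0$ almost everywhere on $G$.

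Starting from $z_0=0$, apply this procedure successively to the events $G_l=\{L\ge v_l\}$. We obtain plans $z_1\le\dots\le z_r$ with slacks $a_l,b_l$, where $z_l$ vanishes outside $G_l$. Both slacks of $z_l$ integrate to $1-\int z_l\,\mathrm d\mu$, and $a_rb_r=0$ almost everywhere. Thus $z_r$ has mass one. Let $h$ be the first index for which $z_h$ has mass one. Then $\mathbb Q=z_h\mu$ has the required marginals.

The set $N=\{b_{h-1}>0\}$ has positive measure, and $b_l>0$ on $N$ for all $l<h$. By Fubini's theorem there is $u\in N$ such that, for every $1\le l<h$, we have $a_l=0$ almost surely on $\{L(\cdot,u)\ge v_l\}$. For these $l$,
$$\mathbb Q(L\ge v_l)\ \ge\ \int z_l\,\mathrm d\mu\ =\ \mathbb E_{\mathbb P}[1-a_l]\ \ge\ \mathbb P(L(\cdot,u)\ge v_l).$$
For $l\ge h$ we have $\mathbb Q(L\ge v_l)=1$. Monotonicity now gives $\rho^{\mathbb Q}(L)\ge\rho^{\mathbb P}(L(\cdot,u))$. $\square$

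## 4 Strongly Receptive Risk Measures

Without ambiguity, a strongly receptive risk measure can be neither monotone nor mixture-quasiconcave. For the four families in Section 4 of DKW, these are the only obstructions. With $m=\mathbb E[L]$, $p\ge1$ and $\alpha>0$, the families are as follows.

| Family | $\rho(L)$ | Exceptional parameters |
|---|---|---|
| Mean moment | $m+\alpha\,\mathbb E\lvert L-m\rvert^p$ | $p=2$; or $p=1$, $\alpha\le\frac12$ |
| Mean deviation | $m+\alpha\,(\mathbb E\lvert L-m\rvert^p)^{1/p}$ | $p=2$; or $p=1$, $\alpha\le\frac12$ |
| Mean semi-moment | $m+\alpha\,\mathbb E[L-m]_+^p$ | $p=1$, $\alpha\le1$ |
| Mean semi-deviation | $m+\alpha\,(\mathbb E[L-m]_+^p)^{1/p}$ | $\alpha\le 1$ |

**Theorem 2.** *Let $\mathbb P$ be non-atomic. A member of these families is strongly receptive under $\{\mathbb P\}$ if and only if its parameters are not exceptional, that is, if and only if it is neither monotone nor mixture-quasiconcave.*

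The proof is in Appendix A. In particular, the mean semi-variance from the opening example of DKW can benefit from a confounded coin, whereas the coherent mean semi-deviations cannot.

## 5 Confounded Dice under Distributional Ambiguity

We now let $\mathcal P$ be convex. Some such assumption is needed: if $\mathcal P$ contains only Dirac measures, for instance, then every die is automatically independent. We first classify the ambiguity sets and then turn to the risk measures.

### 5.1 The Role of the Ambiguity Set

Let $c(A)=\sup_{\mathbb P\in\mathcal P}\mathbb P(A)$ be the worst-case probability of an event $A$.

**Definition 3 (Comonotonic Ambiguity Set).** *An ambiguity set is comonotonic if every finite chain of events $A_1\subseteq\dots\subseteq A_m$ satisfies*
$$\sup_{\mathbb P\in\mathcal P}\sum_{i=1}^m\mathbb P(A_i)=\sum_{i=1}^m c(A_i).\tag{2}$$

Applied to the level sets of a simple loss, (2) shows that the worst-case expectation is the Choquet integral with respect to $c$. Conversely, indicators of nested events are comonotone. Hence $\mathcal P$ is comonotonic exactly when its worst-case expectation is comonotone additive.

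A risk measure has the *Fatou property* if $\varrho(F)\le\liminf_\nu\varrho(F_\nu)$ whenever $F_\nu\to F$ weakly with uniformly bounded supports. All convex monetary risk measures have this property (Jouini et al. 2006). So does the value-at-risk, defined as a lower quantile of the loss.

**Theorem 3.** *For a convex ambiguity set $\mathcal P$ on any measurable space, the following are equivalent.*

*(i) $\mathcal P$ is comonotonic.*

*(ii) No monetary risk measure with the Fatou property is strongly receptive under $\mathcal P$.*

*(iii) No coherent risk measure is strongly receptive under $\mathcal P$.*

*If (i) fails, a die with two faces helps under a maximum of two finite mixtures of conditional values-at-risk.*

Proposition 1 does not imply (ii). It provides a face for each $\mathbb P$, but $\mathbb P$ need not be adverse for that face. The next lemma finds one joint distribution that dominates a single face under all of $\mathcal P$ at once.

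Recall that a set function $c$ on $[n]$ is *submodular* if $c(A\cup A')+c(A\cap A')\le c(A)+c(A')$. Writing $p(A)=\sum_{i\in A}p_i$, its *base polytope* is
$$B(c)=\{p\in\mathbb R^n:\ p([n])=c([n]),\ \ p(A)\le c(A)\ \ \forall A\subseteq[n]\}.$$
If $c$ is submodular and $c(\emptyset)=0$, then $B(c)$ is the convex hull of the vectors that satisfy $p(A)=c(A)$ along some maximal chain of subsets (Edmonds 1970, Shapley 1971).

**Lemma 2 (Polymatroid Veto Lemma).** *Let $c$ be nondecreasing and submodular with $c(\emptyset)=0$ and $c([n])=1$, let $\theta$ be a die, and let $(L_{ij})\in\mathbb R^{n\times K}$. Then there are a face $k$ and a nonnegative matrix $x$, with column sums $\theta$ and vector of row sums in $B(c)$, such that*
$$\sum_{(i,j):\,L_{ij}\ge t}x_{ij}\ \ge\ c(\{i:L_{ik}\ge t\})\qquad\forall t\in\mathbb R.\tag{3}$$

*Proof.* Start from $x=0$ and visit the pairs $(i,j)$ in order of nonincreasing $L_{ij}$. At each visit, raise $x_{ij}$ as far as two conditions allow: column $j$ sums to at most $\theta_j$, and the row sums $p$ satisfy $p(A)\le c(A)$ for all $A$. Call column $j$ *full* if it sums to $\theta_j$, and call $A$ *tight* if $p(A)=c(A)$. Full columns stay full and tight sets stay tight. The union of tight sets $A$ and $A'$ is tight, because
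$$p(A\cup A')=p(A)+p(A')-p(A\cap A')\ge c(A)+c(A')-c(A\cap A')\ge c(A\cup A').$$

After the visit of $(i,j)$, column $j$ is full or $i$ lies in a tight set. Suppose that column $j$ is not full at some moment, and let $A$ be the set of rows $i$ for which $(i,j)$ has been visited. Then $A$ is contained in a tight set $A'$. The total mass at that moment therefore satisfies
$$p([n])\ \ge\ p(A')\ =\ c(A')\ \ge\ c(A).\tag{4}$$

If some column were not full at the end, the total mass would be below one, which contradicts (4) with $A=[n]$. The final matrix thus has column sums $\theta$ and row sums in $B(c)$.

Let $(i^\star,k)$ be the visit at which the total mass reaches one, and put $v=L_{i^\star k}$. For $t\le v$, the left side of (3) equals one. For $t>v$, consider the moment at which exactly the pairs with $L_{ij}\ge t$ have been visited. Column $k$ is not yet full, and (4) is inequality (3). $\square$

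*Proof of Theorem 3.* We show here that (i) implies (ii). By Remark 1, we may assume that $L_j$ takes a constant value $L_{ij}$ on each cell $\Omega_i$ of a finite partition. Identify unions of cells with subsets of $[n]$, and let $C$ be the closure of $\{(\mathbb P(\Omega_i))_{i}:\mathbb P\in\mathcal P\}$. This set is convex and compact.

By (2), for every chain of subsets some $p\in C$ satisfies $p(A)=c(A)$ along the chain. For the chain $A\cap A'\subseteq A\cup A'$ this gives
$$c(A\cap A')+c(A\cup A')=p(A)+p(A')\le c(A)+c(A'),$$
so $c$ is submodular. For the maximal chains it gives $B(c)\subseteq C$.

Take $k$ and $x$ from Lemma 2, let $p\in C$ be the row sums of $x$, and let $G$ be the distribution of $L$ under $x$. By (3), $G$ stochastically dominates the distribution of $L_k$ under every $\mathbb P\in\mathcal P$. Hence $\varrho(G)\ge\sup_{\mathbb P\in\mathcal P}\rho^{\mathbb P}(L_k)$.

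It remains to approximate $x$ by admissible joint distributions. Choose vectors $p^\nu\to p$ that are induced by members of $\mathcal P$, and numbers $\epsilon_\nu\to0$ in $[0,1]$ with $p^\nu\ge(1-\epsilon_\nu)p$. The nonnegative matrices
$$x^\nu=(1-\epsilon_\nu)x+\big(p^\nu-(1-\epsilon_\nu)p\big)\theta^\top$$
have row sums $p^\nu$ and column sums $\theta$, and they converge to $x$. By the Fatou property, the left side of (1) is at least $\varrho(G)$. Thus (1) fails.

Statement (ii) implies (iii) because coherent risk measures have the Fatou property. Appendix B proves that (iii) implies (i), together with the final claim. $\square$

The Fatou property enters only in the approximation step. It can be dropped if $\Omega$ is finite and $\mathcal P$ is closed.

**Example 3 (Comonotonic Ambiguity Sets).** *In each of the following cases, one measure maximizes all probabilities along a chain of nonempty events $A_1\subseteq\dots\subseteq A_m$.*

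*(i) Contamination sets $\{(1-\epsilon)\mathbb P_0+\epsilon\mathbb P':\mathbb P'\text{ arbitrary}\}$: concentrate $\mathbb P'$ on a point of $A_1$. The case $\epsilon=1$ covers the Ellsberg and rainbow urns of DKW.*

*(ii) Total variation balls of radius $\epsilon\le1$: move mass $\epsilon$ to a point of $A_1$, taking it first from $\Omega\setminus A_m$, then from $A_m\setminus A_{m-1}$, and so on.*

*(iii) Density bounds $\{\mathbb P:\mathbb P\le\kappa\mathbb P_0\}$: fill $A_1$, $A_2\setminus A_1$, and so on, up to the bound until the mass is exhausted.*

*(iv) Type-$\infty$ Wasserstein balls around an empirical distribution: move each sample into the smallest event of the chain that it can reach.*

**Example 4 (Other Ambiguity Sets).** *The following sets are not comonotonic. Under each of them, some coherent risk measure benefits from a confounded coin.*

*(i) The distributions on $\{0,1,2\}$ with mean $1$, which form the urn of Example 2. The events $\{2\}\subseteq\{1,2\}$ have worst-case probabilities $1/2$ and $1$, but their probabilities always add up to the mean.*

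*(ii) The type-1 Wasserstein ball of radius $1$ around the Dirac measure at $0$ on $\{0,1,2\}$, for the same reason.*

*(iii) Kullback-Leibler and $\chi^2$ balls of small positive radius around a distribution with full support on $n\ge3$ scenarios. These balls are strictly convex, whereas the above proof shows that a closed convex comonotonic set on finitely many scenarios is the polytope $B(c)$.*

### 5.2 The Role of the Risk Measure

Let $\delta_x$ be the Dirac distribution at $x$. We call $\varrho$ *gain-sensitive* if $\varrho((1-\eta)\delta_0+\eta\delta_{-M})\to-\infty$ as $M\to\infty$ for every $\eta\in(0,1)$.

**Theorem 4.** *(i) A mixture-quasiconcave risk measure is not strongly receptive under any convex ambiguity set.*

*(ii) A gain-sensitive convex monetary risk measure that is not mixture-quasiconcave is strongly receptive under the convex hull of two suitable probability measures.*

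*Proof.* For (i), take any $\mathbb P_1,\dots,\mathbb P_K\in\mathcal P$. The measure $\mathbb Q=\sum_k\theta_k\,\mathbb P_k\times\delta_k$ has marginals $\sum_k\theta_k\mathbb P_k\in\mathcal P$ and $\theta$. Mixture-quasiconcavity gives $\rho^{\mathbb Q}(L)\ge\min_k\rho^{\mathbb P_k}(L_k)$. Taking suprema over the $\mathbb P_k$ shows that (1) fails.

For (ii), choose distributions $G_1,G_2$ on an interval $[-y,y]$ and $\theta\in(0,1)$ such that the mixtures $F_\lambda=\lambda G_1+(1-\lambda)G_2$ satisfy
$$\varrho(F_\theta)<r=\min\{\varrho(G_1),\varrho(G_2)\}.$$
For $\lambda$ near $\theta$ we can write $F_\theta=(1-\epsilon)F_\lambda+\epsilon G$, where $G$ is supported on $[-y,y]$ and $\epsilon\to0$ as $\lambda\to\theta$. By Theorem 1 of DKW, a mixture of two losses is at least as risky as the corresponding convex combination. Lipschitz continuity then gives $\varrho(F_\theta)\ge\varrho(F_\lambda)-2\epsilon y$. Hence there are $\eta\in(0,1)$ and $r'<r$ with $\varrho(F_\lambda)\le r'$ whenever $|\lambda-\theta|\le\eta$.

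Let $\Omega=\{1,2\}\times[-y,y]$ and $\mathbb P_k=\delta_k\times G_k$. Define $L_k(j,\xi)=\xi$ if $j=k$ and $L_k(j,\xi)=-M$ otherwise, where $M\ge y$. Both pure losses have worst-case risk at least $r$. Let the die be $(\theta,1-\theta)$, and let $\mathbb Q$ have first marginal $\lambda\mathbb P_1+(1-\lambda)\mathbb P_2$.

If $|\lambda-\theta|\le\eta$, then $L\le\xi$ implies $\rho^{\mathbb Q}(L)\le\varrho(F_\lambda)\le r'$. Otherwise the face differs from $j$ with probability at least $\eta$, and so $\rho^{\mathbb Q}(L)\le\varrho((1-\eta)\delta_y+\eta\delta_{-M})$. This is at most $r'$ for large $M$. $\square$

The coherent mean semi-deviations are gain-sensitive, since they assign the risk $-\eta M(1-\alpha(1-\eta)^{1/p})$ to $(1-\eta)\delta_0+\eta\delta_{-M}$. By Theorem 7 of DKW they are not mixture-quasiconcave. They therefore gain nothing from a confounded die under any set in Example 3, but they do gain under some segment of distributions.

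## 6 A Remark about Bounded Confounding

Arbitrary dependence may be too pessimistic. For $\kappa\ge1$, let $\Pi_\kappa(\mathbb P,\theta)$ consist of those $\mathbb Q\in\Pi(\mathbb P,\theta)$ with $\mathbb Q\le\kappa\,(\mathbb P\times\theta)$. Knowledge of $\omega$ then raises the probability of a face by at most the factor $\kappa$, and $\kappa=1$ is the model of DKW.

Under ambiguity, no finite $\kappa$ suffices in general to remove the benefit of randomization, even for the expected loss. Indeed, let $\mathcal P$ contain all distributions on $[K]$, and let $L_k=\mathbf 1_{\{k\}}$. Each pure loss has worst-case expectation $1$, while a fair die achieves at most $\kappa/K$. Without ambiguity, in contrast, the following class has a threshold that does not depend on the number of faces.

**Definition 4 ($\beta$-Monotonicity).** *For $\beta\ge1$, a risk measure is $\beta$-monotone if $\rho(L')\ge\rho(L)$ for all losses on a common probability space with $\mathbb E[L'-L]_+\ge\beta\,\mathbb E[L-L']_+$.*

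For example, the mean semi-deviation of order one is the supremum of $\mathbb E[ZL]$ over the densities $Z=1+\alpha(h-\mathbb E[h])$ with $0\le h\le1$. If $\alpha<1$, the values of each $Z$ differ by at most the factor $\beta=1/(1-\alpha)$, and so this measure is $\beta$-monotone.

**Theorem 5.** *If $\varrho$ is monetary and $\beta$-monotone and $\kappa\ge\beta^2$, then*
$$\sup_{\mathbb Q\in\Pi_\kappa(\mathbb P,\theta)}\rho^{\mathbb Q}(L)\ \ge\ \min_{k\in[K]}\rho^{\mathbb P}(L_k)\tag{5}$$
*for every $\mathbb P$, every die and all pure losses. If $1\le\kappa<\beta^2$, then (5) fails for some monetary $\beta$-monotone risk measure in a problem with two scenarios and two faces.*

*Proof.* By Remark 1, we may assume finitely many scenarios with probabilities $p_i$. Let $x\in\Pi_\kappa(p,\theta)$ maximize the expected loss. Linear programming duality provides numbers $f_i$ and $y_j$ such that, with $M_{ij}=L_{ij}-f_i-y_j$, we have $x_{ij}=\kappa p_i\theta_j$ if $M_{ij}>0$ and $x_{ij}=0$ if $M_{ij}<0$. Let $(I,J)$ have distribution $x$, and put $m_j=\sum_ip_i[M_{ij}]_+$. Then $M_{IJ}\ge0$ almost surely and $\mathbb E[M_{IJ}]=\kappa\sum_j\theta_jm_j$.

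The function $u(z)=[z]_+-\beta[-z]_+$ is increasing and superadditive. Since $L_{IJ}-L_{Ik}=M_{IJ}-M_{Ik}+y_J-y_k$, we obtain
$$\mathbb E[u(L_{IJ}-L_{Ik})]\ \ge\ \kappa\sum_j\theta_jm_j-\beta m_k+\sum_j\theta_j\,u(y_j-y_k).\tag{6}$$

Construct a probability vector $\lambda\le\beta\theta$ by filling the faces in order of increasing $y_k$. If $G$ is the distribution function of $y_j$ under $\theta$, then $\min\{\beta G,1\}$ is its distribution function under $\lambda$. Therefore
$$\sum_{k,j}\lambda_k\theta_j\,u(y_j-y_k)=\int_{\mathbb R}\Big(\min\{\beta G,1\}(1-G)-\beta G\,[1-\beta G]_+\Big)\,\mathrm dt\ \ge\ 0.$$
The $\lambda$-average of the right side of (6) is thus at least $(\kappa-\beta^2)\sum_j\theta_jm_j\ge0$. The left side is hence nonnegative for some $k$, and $\beta$-monotonicity yields (5).

Now let $\kappa<\beta^2$. Put $\ell_1(z)=\beta[z]_+-[-z]_+$ and $\ell_2=u$, and let the expectile $e_i(L)$ be the root $t$ of $\mathbb E[\ell_i(L-t)]=0$. Since $\ell_i(z+z')-\ell_i(z)\ge u(z')$, both expectiles are monetary and $\beta$-monotone.

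Choose $p\in(0,1)$ with $\kappa(1+p\beta^2)<\beta^2$. Let $L_1$ equal $a=1/(\beta p)$ with probability $p$ and $-1$ otherwise, and let $L_2=0$. As $\mathbb E[\ell_1(L_1)]=p$, the number $r=e_1(L_1)$ is positive. Both pure losses have nonnegative risk under the monetary $\beta$-monotone measure $\max\{e_1-r,e_2\}$.

Every $\mathbb Q\in\Pi_\kappa(\mathbb P,\theta)$ satisfies
$$\mathbb E[\ell_2(L)]\le\theta_1\big(\kappa p(a+\beta)-\beta\big)<0,\qquad \mathbb E[\ell_1(L)]\le\theta_1\beta a.$$
The slopes of $\ell_1$ and $\ell_2$ lie in $[1,\beta]$, so $e_2(L)\le\mathbb E[\ell_2(L)]/\beta$ and $e_1(L)\le\theta_1\beta a$. For $\theta_1<r/(\beta a)$, the left side of (5) is therefore negative. $\square$

## 7 Conclusion

An independent die can exploit either ambiguity or a failure of mixture-quasiconcavity. For monotone risk measures and convex ambiguity sets, a confounded die needs both. Moreover, a convex ambiguity set offers an opportunity to some coherent risk measure exactly when it contains a conflict between nested events. Whether randomization can be justified without independence thus depends on the kind of ambiguity set that the modeler selects.

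Three questions remain open. Theorem 3 concerns finitely many faces, and a version for a continuum of faces would need regularity conditions on the ambiguity set. Theorem 4(ii) does not cover risk measures that ignore large gains. Finally, the risk measure that shows the sharpness of Theorem 5 is not convex, and the threshold for convex risk measures may be smaller.

## A Proofs: Strongly Receptive Risk Measures

**Proof of Theorem 2.** Since $\mathbb E|L-m|=2\,\mathbb E[L-m]_+$, all measures of order one are mean semi-deviations. Mean semi-deviations with $\alpha\le1$ are monotone (Shapiro et al. 2009, Example 6.20). The mean moment and mean deviation of order two are mixture-quasiconcave (DKW, Section 5.4). By Proposition 1 and Theorem 4(i), no exceptional measure is strongly receptive. It remains to show that all other measures are, which by the same two results implies that they have neither property.

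Write the risk as $m+\Phi(V)$, where $V=\mathbb E[\psi(L-m)]$. The remaining cases are:

- (A) $\psi(x)=|x|^p$ with $p>1$, $p\ne2$, and $\Phi(v)=\alpha v$ or $\Phi(v)=\alpha v^{1/p}$;
- (B) $\psi(x)=[x]_+^p$ with $p>1$, and $\Phi(v)=\alpha v$;
- (C) $\psi(x)=[x]_+^p$ with $p\ge1$, and $\Phi(v)=\alpha v^{1/p}$ with $\alpha>1$.

For a finitely supported distribution $F$ with no atom at its mean, define the convex function
$$\ell_F(x)=x+\Phi'(V)\big(\psi(x-m)-x\,\mathbb E_F[\psi'(L-m)]\big).$$
As $\psi$ is continuous, and smooth away from zero, moving masses $t_i\ge0$ from finitely many atoms $x_i$ to fixed points $x_i'$ changes the risk by
$$\sum_it_i\big(\ell_F(x_i')-\ell_F(x_i)\big)+o(\|t\|).\tag{7}$$

If $\ell_F$ tends to $+\infty$ in both directions, then it has a unique minimizer $x^\star$, and each $x\ne x^\star$ has a unique *mirror point* $\tilde x\ne x$ with $\ell_F(\tilde x)=\ell_F(x)$. This always happens in case (A). In cases (B) and (C), it happens if the constant slope of $\ell_F$ to the left of $m$ is negative.

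*Step 1: A distribution with two suitable mirror pairs.* For $F_0=(1-q)\delta_0+q\delta_d$ with $q\in(0,1)$ and $d>0$, we have $\ell'_{F_0}(d)\ge1$ and
$$\ell'_{F_0}(0)=1-q\,\Phi'(V)\big(\psi'((1-q)d)-\psi'(-qd)\big).$$
In case (A), this slope tends to $1$ as $q\to0$, and we choose $q$ so that it is positive. In case (B), it equals $1-\alpha pq((1-q)d)^{p-1}$ and is negative for large $d$. In case (C), it equals $1-\alpha q^{1/p}$ and is negative for $q$ near $1$. With these choices, mirror points exist and no atom equals $x^\star$.

For large $|x|$, put
$$\chi(x)=\frac{\psi'(\tilde x-m)-\psi'(x-m)}{\tilde x-x}>0.$$
Let $x\to\infty$. In case (A), we have $\tilde x/x\to-1$ and thus $\chi(x)\sim px^{p-2}$. In cases (B) and (C), $|\tilde x|$ is of order $x^p$, and thus $\chi(x)\to0$. In no case is $\chi$ eventually constant. As $\chi(x)=\chi(\tilde x)$, there are points $x_1<x^\star<x_2$ of large modulus with $\chi(x_1)\ne\chi(x_2)$.

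Let $F=(1-2\epsilon)F_0+\epsilon\delta_{x_1}+\epsilon\delta_{x_2}$. The coefficients of $\ell_F$ converge to those of $\ell_{F_0}$ as $\epsilon\to0$, and so do the minimizer and the mirror points. From now on all quantities refer to $F$. For small $\epsilon$, no atom equals $m$ or $x^\star$, the points $\tilde x_1,\tilde x_2$ differ from $m$, and $\chi(x_1)\ne\chi(x_2)$. Moreover, the differences $\Delta_i=\tilde x_i-x_i$ satisfy $\Delta_1>0>\Delta_2$.

*Step 2: Mirroring can increase the risk.* For $t\in[0,\epsilon]^2$, define
$$F_t=F+\sum_it_i(\delta_{\tilde x_i}-\delta_{x_i}),\qquad \mu=\sum_it_i\Delta_i,\qquad \nu=\sum_it_i\Delta_i\chi(x_i).$$
The mean of $F_t$ is $m+\mu$. A Taylor expansion that uses $\ell_F(\tilde x_i)=\ell_F(x_i)$ shows that the value of $V$ at $F_t$ is
$$V-\frac{\mu}{\Phi'(V)}+\frac{\mu^2}2\,\mathbb E_F[\psi''(L-m)]-\mu\nu+O(\|t\|^3).$$
Hence, for some constant $\Gamma$,
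$$\varrho(F_t)-\varrho(F)=\mu\big(\Gamma\mu-\Phi'(V)\nu\big)+O(\|t\|^3).$$
In the positive direction $(1/\Delta_1,-1/\Delta_2)$ we have $\mu=0$ and $\nu=\chi(x_1)-\chi(x_2)\ne0$. In a suitable nearby direction, $\mu$ is small, nonzero and of the sign opposite to $\nu$, so the quadratic term is positive. A short step in that direction gives $\varrho(F_t)>\varrho(F)$.

*Step 3: The coin.* As $\mathbb P$ is non-atomic, there are simple losses $L_1\sim F$ and $L'\sim F_t$ with $\ell_F(L')=\ell_F(L_1)>\ell_F(x^\star)$ everywhere. For small $\eta>0$, the loss $L_2=(1-\eta)L'+\eta x^\star$ satisfies $\rho^{\mathbb P}(L_2)>\rho^{\mathbb P}(L_1)$ by continuity. By convexity, it also satisfies $\ell_F(L_2)\le\ell_F(L_1)-\zeta$ for some $\zeta>0$.

Every $\mathbb Q\in\Pi(\mathbb P,\theta)$ moves a total mass of $\theta_2$ from values of $L_1$ to the corresponding values of $L_2$. By (7),
$$\rho^{\mathbb Q}(L)\le\rho^{\mathbb P}(L_1)-\zeta\theta_2+o(\theta_2)$$
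uniformly in $\mathbb Q$. Thus (1) holds for small $\theta_2$. $\square$

## B Proofs: Confounded Dice under Distributional Ambiguity

**Proof of Theorem 3, continued.** Assume that $\mathcal P$ is not comonotonic. We construct two losses and two risk criteria such that a coin improves on the first loss under the first criterion, and on the second loss under the second. We then merge the criteria into one coherent risk measure.

Let $A_1\subseteq\dots\subseteq A_m$ be a shortest chain that violates (2). Then $m\ge2$ and $c(A_1)>0$. Put $s(\mathbb P)=(\mathbb P(A_1),\dots,\mathbb P(A_m))$, and let $S$ be the closure of $\{s(\mathbb P):\mathbb P\in\mathcal P\}$, which is convex and compact. By the minimality of the chain, $S$ contains vectors with $s_i=c(A_i)$ for all $i<m$. Let $s^\star$ be the one with the largest last coordinate, and set $b=s^\star_m$ and $a=c(A_m)$. Then
$$0<c(A_i)\le b<a\qquad\forall i<m.$$

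Fix $b<\theta<\gamma<a$ and $\eta=(a-\gamma)/m$. For some $\delta>0$ to be chosen later, define
$$L_2=\mathbf 1_{A_m}+\eta\sum_{i<m}\mathbf 1_{A_i},\qquad L_1=L_2+\delta-\mathbf 1_{\Omega\setminus A_m}.$$
Let the coin show face 1 with probability $\theta$, and denote this event by $H$. Then
$$L=L_2+\mathbf 1_H\big(\delta-\mathbf 1_{\Omega\setminus A_m}\big).$$
With $y=1+(m-1)\eta$, we have $L\le y+\delta$ everywhere, while $L_1=y+\delta$ and $L_2=y$ on $A_1$. For $g\in[b,1]$, comonotone additivity gives $T^{\mathbb P}_g(L_2)=\tau_g(s(\mathbb P))$, where
$$\tau_g(s)=\min\{s_m/g,1\}+\frac\eta g\sum_{i<m}s_i.$$
Below, $\mathbb Q$ denotes any admissible joint distribution and $\mathbb P\in\mathcal P$ its first marginal.

*Step 1: The first criterion.* Let $v_1=\max_S\tau_\gamma$. Since $s_i\le b<\gamma$ for $i<m$, we have $v_1<y$.

Every maximizer satisfies $s_m\ge\gamma$. Indeed, if $s_m<\gamma$, then moving towards a point of $S$ with last coordinate $a$ raises $\gamma\tau_\gamma$ at a rate of at least $a-\gamma-(m-1)\eta>0$. Next, with $s=s(\mathbb P)$ we have
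$$T^{\mathbb P}_\gamma(L_1)=\tau_\gamma(s)+\delta-[1-s_m/\gamma]_+.$$
The right side is continuous in $s$ and equals $v_1+\delta$ at each maximizer of $\tau_\gamma$. On the other hand, $L\le L_2+\delta\mathbf 1_H$ and subadditivity give
$$T_\gamma^{\mathbb Q}(L)\ \le\ v_1+\delta\theta/\gamma.\tag{8}$$

*Step 2: The second criterion.* The bound $\tau_b(s)\le1+(\eta/b)\sum_{i<m}c(A_i)$ is attained exactly if $s_m\ge b$ and $s_i=c(A_i)$ for all $i<m$. Thus $s^\star$ is the unique maximizer of $\tau_b$ on $S$. By compactness, we can fix $\epsilon\in(0,1)$ such that $\varphi=(1-\epsilon)\tau_b+\epsilon\tau_1$ is smaller than $\varphi(s^\star)$ on $\{s\in S:s_m\ge\theta\}$.

Let $v_2=\max_S\varphi\le y$. The continuous function $\varphi(s)-\epsilon[\theta-s_m]_+$ is smaller than $v_2$ throughout $S$. Its maximum is therefore $v_2-\Delta$ for some $\Delta>0$ that does not depend on $\delta$.

Put $R=(1-\epsilon)T_b+\epsilon T_1$, so that $R^{\mathbb P}(L_2)=\varphi(s(\mathbb P))$. We have $L\le L_2+\delta-\mathbf 1_H\mathbf 1_{\Omega\setminus A_m}$, and the last product has expectation at least $[\theta-\mathbb P(A_m)]_+$. Hence
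$$R^{\mathbb Q}(L)\ \le\ v_2-\Delta+\delta.\tag{9}$$

*Step 3: Merging the criteria.* Let $w=\min\{y-v_1,\Delta\}>0$ and $d_2=y-v_2+\Delta$. Neither depends on $\delta$, so we can now fix $0<\delta<w\Delta/d_2$. Set $d_1=y-v_1+\delta(1-\theta/\gamma)$ and $w_i=w/d_i\in(0,1]$. For $\zeta\in(0,1]$, consider the coherent risk measure
$$\rho=\max\big\{w_1T_\gamma+(1-w_1)T_\zeta,\ \ w_2R+(1-w_2)T_\zeta\big\}.$$
The right sides of (8) and (9) equal $y+\delta-d_1$ and $y+\delta-d_2$, and $T^{\mathbb Q}_\zeta(L)\le y+\delta$. Therefore
$$\rho^{\mathbb Q}(L)\le y+\delta-w\qquad\text{for all }\mathbb Q\text{ and all }\zeta.\tag{10}$$
Our choice of constants also ensures that
$$w_1(v_1+\delta)+(1-w_1)(y+\delta)=y+\delta-w\,\frac{y-v_1}{d_1}>y+\delta-w,\tag{11}$$
$$w_2v_2+(1-w_2)y=y-w+\frac{w\Delta}{d_2}>y+\delta-w.\tag{12}$$

Since $\mathcal P$ is convex and $c(A_1)>0$, the vectors $s(\mathbb P)$ with $\mathbb P(A_1)>0$ are dense in $S$. By Steps 1 and 2, there are thus $\mathbb P_1,\mathbb P_2\in\mathcal P$ that give $A_1$ positive probability and for which the strict inequalities (11) and (12) persist when $v_1+\delta$ and $v_2$ on their left sides are replaced by $T_\gamma^{\mathbb P_1}(L_1)$ and $R^{\mathbb P_2}(L_2)$.

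Finally, let $\zeta=\min\{\mathbb P_1(A_1),\mathbb P_2(A_1)\}$. Then $T^{\mathbb P_1}_\zeta(L_1)=y+\delta$ and $T^{\mathbb P_2}_\zeta(L_2)=y$. Consequently $\rho^{\mathbb P_k}(L_k)>y+\delta-w$ for $k=1,2$. Together with (10), this proves (1). $\square$
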